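# Terminating Operator Splitting on Every Cone Program: Cubic Cost Without Complementary Slackness, Exponential Cost With It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of meeting the termination criteria of the splitting conic solver (SCS) of O'Donoghue, Chu, Parikh and Boyd. These criteria ask either for residuals and a duality gap within a tolerance $\epsilon$, or for a certificate of infeasibility or unboundedness within a tolerance $\eta$.

We give a parameter-free splitting method that meets them on every normalized cone program within $\lceil 16/(\epsilon^2\eta)+64/(\epsilon\eta^2)\rceil$ iterations, each costing about three SCS iterations. Nothing is assumed about feasibility, attainment or strong duality. The bound is optimal up to a constant factor among all methods, even randomized ones, that access the cone by projection.

The output need not satisfy complementary slackness, and this is unavoidable. For methods that keep complementary slackness, as SCS does, we show that the optimal cost is $(1/\eta)^{\Theta(1/\epsilon)}$.

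## 1 Introduction

This paper gives a first-order method that (a) terminates on every convex cone program and (b) does so within an optimal number of iterations that depends only on the tolerances and the scale of the data. The idea is to compute two nearly feasible primal-dual points, one with a duality gap bounded above and one with a gap bounded below, and to interpolate between them. If either computation converges too slowly, its iterates form an approximate certificate.

Our starting point is the convergence theorem of O'Donoghue, Chu, Parikh and Boyd [1] for SCS, which applies operator splitting to the homogeneous self-dual embedding [2]. That theorem assumes that an exact primal-dual solution or an exact certificate exists. It concludes that the residual of the embedding tends to zero while the iterates stay away from the origin. It does not say whether, or when, the solver's termination criteria are met. The guarantee against convergence to zero has since been extended to linear complementarity problems [3], to sums of convex functions [4], and, with rates, to a Halpern-accelerated method for linear programs [5].

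We remove the assumption and determine the number of cone projections needed to meet the full criteria, including the duality gap test. For normalized data this number is
$$
\Theta\!\left(\frac1{\epsilon^2\eta}+\frac1{\epsilon\eta^2}\right).
$$
If the output must also satisfy complementary slackness, exactly or to within $\epsilon$, the number is
$$
(1/\eta)^{\Theta(1/\epsilon)}.
$$
The second lower bound applies to SCS itself, on solvable problems. A polynomial guarantee therefore requires changing the method, and the change we make improves the worst case exponentially.

Earlier rates depend on the instance. The Halpern iteration [6] has an $O(1/k)$ fixed-point residual [7–9]. Applied to Peaceman–Rachford splitting [10], it gives $O(1/k)$ optimality residuals [11], and a linearized version is minimax optimal in a linear-span model [12]. These bounds require a solution and grow with its norm. Infeasibility can be detected from the displacement of the iterates [13, 14], also at an accelerated rate [15], but the limiting displacement can vanish on weakly infeasible problems. For interior-point methods, stopping rules based on approximate certificates are analyzed in [16, 17], with bounds that depend on the dimension or the barrier parameter.

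Several of our ingredients come from earlier work. Liu, Ryu and Yin [18] classify pathological cone programs asymptotically by running Douglas–Rachford splitting three times: on the given data, with $c=0$, and with $b=0$. We use the same three data sets. The potential function in Lemma 2 is the standard one for the Halpern iteration [7–9, 15]. Our rescaling argument is related to the result of Tsuchiya et al. [19] that the limiting value of a regularized semidefinite program is monotone in the ratio of the primal and dual perturbations. The lower bounds use the chain technique of oracle complexity [20, 21], randomized in the manner of Woodworth and Srebro [22]. Our contributions are the uniform control of the gap and the two pairs of matching bounds.

**Outline.** Sect. 2 fixes the problem and the termination criteria. Sect. 3 presents the method and its convergence. Sect. 4 treats general data and shows how rescaling recovers complementary slackness. Sect. 5 proves the lower bounds, using a construction given in the appendix.

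## 2 Conic Optimization

We study the primal-dual pair
$$
\begin{array}{ll}
\text{minimize} & c^Tx\\
\text{s.t.} & Ax+s=b,\quad s\in\mathcal K,
\end{array}
\qquad\qquad
\begin{array}{ll}
\text{maximize} & -b^Ty\\
\text{s.t.} & A^Ty+c=0,\quad y\in\mathcal K^*,
\end{array}
\tag{1}
$$
where $A\in\mathbb R^{m\times n}$ and $\mathcal K\subseteq\mathbb R^m$ is a nonempty closed convex cone with dual cone $\mathcal K^*$. The optimal values $p^\star$ and $d^\star$ may be infinite, unattained or different.

Norms are Euclidean or spectral, and $\Pi_{\mathcal S}$ is Euclidean projection onto $\mathcal S$. The data are *normalized* if $\|A\|,\|b\|,\|c\|\le1$. We assume this everywhere except in Sect. 4.1.

### 2.1 Optimality Conditions

A *candidate* is a point $z=(x,s,y)\in\mathbb R^n\times\mathcal K\times\mathcal K^*$. Its residuals and gap are
$$
p=Ax+s-b,\qquad d=A^Ty+c,\qquad g=c^Tx+b^Ty.
$$
It solves (1) if all three vanish, and it is *complementary* if $s^Ty=0$. Every candidate satisfies
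$$
g=s^Ty+x^Td-y^Tp\ \ge\ -\|x\|\|d\|-\|y\|\|p\|. \tag{2}
$$
Small residuals do not imply a small gap, because $x$ and $y$ may be large.

### 2.2 Homogeneous Self-Dual Embedding

The embedding asks for a candidate and scalars $\tau,\kappa\ge0$ with
$$
A^Ty+\tau c=0,\qquad Ax+s=\tau b,\qquad c^Tx+b^Ty+\kappa=0. \tag{3}
$$
A solution with $\tau>0$ yields a solution of (1), and one with $\kappa>0$ yields a certificate of primal or dual infeasibility. The theorem of [1] assumes that a solution with $\tau+\kappa>0$ exists. We do not.

### 2.3 Termination Criteria

Let $\epsilon,\eta\in(0,1]$ and $R=1/\eta$. We use the criteria of [1, Sect. 3.5], with the three optimality tolerances equal to $\epsilon$ and the two certificate tolerances equal to $\eta$. A candidate *passes* if it satisfies one of the following tests.

- **(O)** $\|p\|\le\epsilon(1+\|b\|)$, $\ \|d\|\le\epsilon(1+\|c\|)$, and $|g|\le\epsilon(1+|c^Tx|+|b^Ty|)$.
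- **(U)** $c^Tx<0$ and $\|c\|\,\|Ax+s\|\le\eta\,(-c^Tx)$.
- **(I)** $b^Ty<0$ and $\|b\|\,\|A^Ty\|\le\eta\,(-b^Ty)$.

The last two tests have the usual meaning [16, 17]. If $\bar x$ is primal feasible, then $-b^Ty\le\|\bar x\|\|A^Ty\|$. If $\bar y$ is dual feasible, then $-c^Tx\le\|\bar y\|\|Ax+s\|$. Hence, for all such points,
$$
\text{(I)}\ \Rightarrow\ \|\bar x\|\ge R\|b\|>0,\qquad\quad
\text{(U)}\ \Rightarrow\ \|\bar y\|\ge R\|c\|>0. \tag{4}
$$
For normalized data, failure of (U) and of (I) imply, respectively,
$$
-c^Tx\le R\|Ax+s\|,\qquad\quad -b^Ty\le R\|A^Ty\|. \tag{5}
$$

## 3 Operator Splitting Method

### 3.1 Basic Method

Let
$$
M=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad \mathcal C=\mathbb R^n\times\mathcal K^*,
$$
and fix $h\in\mathbb R^{n+m}$. For $w\in\mathbb R^{n+m}$ define
$$
u=\Pi_{\mathcal C}(w),\qquad v=u-w,\qquad \delta(w)=(I+M)^{-1}(Mu+h-v).
$$
Equivalently, $\delta(w)=u-(I+M)^{-1}(u+v-h)$. Evaluating it takes one cone projection and one solve with the same matrix as in [1, Sect. 4.1].

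By the Moreau decomposition, $u=(x,y)$ and $v=(0,s)$ for a complementary candidate $(x,s,y)$. When $h=(c,b)$ we have $Mu+h-v=(d,-p)$. For any $h$, put $r=\|Mu+h-v\|$. Skew symmetry gives $r^2=\|\delta\|^2+\|M\delta\|^2$, so
$$
\|\delta\|\le r\le\sqrt2\,\|\delta\|. \tag{6}
$$

**Lemma 1.** *For any $w,w'$, with $\delta=\delta(w)$ and $\delta'=\delta(w')$,*
$$
h^Tu=\delta^T(w-\delta+h), \tag{7}
$$
$$
(\delta-\delta')^T(w-w')\ge\|\delta-\delta'\|^2. \tag{8}
$$

*Proof.* Let $\tilde u=u-\delta$. Then $M\tilde u+h=v+\delta$ and $w-\delta=\tilde u-v$. Therefore
$$
\delta^T(w-\delta)=\tilde u^T(v+\delta)-u^Tv=h^T\tilde u,
$$
which is (7). In the same computation for the differences of the two sets of variables, $h$ cancels. This gives
$$
(\delta-\delta')^T(w-w')-\|\delta-\delta'\|^2=-(u-u')^T(v-v')=u^Tv'+u'^Tv\ge0.\qquad\square
$$

Inequality (8) is the classical fact that the Peaceman–Rachford map $w\mapsto w-2\delta(w)$ is nonexpansive [10]. Our basic method is its Halpern iteration, anchored at zero:
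$$
w^1=0,\qquad w^{k+1}=\frac{k}{k+1}\bigl(w^k-2\delta^k\bigr),\qquad \delta^k=\delta(w^k). \tag{9}
$$
Write $u^k$ and $r_k$ for the values of $u$ and $r$ at $w^k$. The next estimates hold whether or not a fixed point exists.

**Lemma 2.** *For all $k\ge1$,*
$$
h^Tu^k\le\|h\|\,r_k-\frac k2r_k^2,\qquad\quad \|u^k\|\le\frac2k\sum_{j<k}j\,r_j. \tag{10}
$$

*Proof.* Let $\Phi_k=k(k-1)\|\delta^k\|^2+k(\delta^k)^Tw^k$. By (9),
$$
k(w^{k+1}-w^k)=-w^{k+1}-2k\delta^k,\qquad (k+1)(w^{k+1}-w^k)=-w^k-2k\delta^k.
$$
Substituting these two expressions gives
$$
k(k+1)\Bigl[(\delta^{k+1}-\delta^k)^T(w^{k+1}-w^k)-\|\delta^{k+1}-\delta^k\|^2\Bigr]=\Phi_k-\Phi_{k+1}.
$$
The left side is nonnegative by (8), and $\Phi_1=0$. Hence
$$
(\delta^k)^Tw^k\le-(k-1)\|\delta^k\|^2. \tag{11}
$$
Now (7) gives $h^Tu^k\le\|h\|\|\delta^k\|-k\|\delta^k\|^2$, and (6) gives the first claim. The second follows from $kw^k=-2\sum_{j<k}j\delta^j$ and $\|u^k\|\le\|w^k\|$. $\square$

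### 3.2 Final Algorithm

Run three copies of (9), with
$$
h_0=(c,b),\qquad h_1=(0,b),\qquad h_2=(c,0).
$$
Let $z_i^k=(x_i^k,s_i^k,y_i^k)$ be the candidate of copy $i$. At iteration $k$, do the following.

1. Form $\bar z^k=(x_1^k,s_1^k,y_2^k)$.
2. Let $\hat z^k$ minimize $|g|$ on the segment from $z_0^k$ to $\bar z^k$.
3. Stop if any of $z_0^k,z_1^k,z_2^k,\hat z^k$ passes.

The gap and the tests always refer to the data $(A,b,c)$. Since $g$ is linear, step 2 is a scalar calculation. The three copies share one factorization, and the tolerances enter only in step 3.

### 3.3 Convergence

To state the results, we regard the sequences as continuing past any stopping time.

**Theorem 1.** *Consider any normalized cone program and any $k\ge1$. Either some $z_i^j$ with $j\le k$ satisfies* (U) *or* (I)*, or $\hat z^k$ satisfies*
$$
\|p\|,\ \|d\|\le\frac{2}{\sqrt{\eta k}}+\frac6{\eta k},\qquad\quad |g|\le\frac{64}{\eta^2k}. \tag{12}
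$$
*In particular, the algorithm stops within*
$$
\left\lceil\frac{16}{\epsilon^2\eta}+\frac{64}{\epsilon\eta^2}\right\rceil
$$
*iterations.*

*Proof.* Suppose the first alternative fails. Then (5) holds for every $z_i^j$ with $j\le k$.

In copy 1, the residual vector is $(A^Ty,\ b-Ax-s)$. So (5) gives $h_1^Tu^j=b^Ty_1^j\ge-Rr_j$. By (10), $jr_j^2/2\le(R+1)r_j$. Since $R\geq1$, this and the second part of (10) give
$$
r_j\le4R/j\quad(j\le k),\qquad\quad \|u^k\|\le8R. \tag{13}
$$
In copy 2, the residual vector is $(A^Ty+c,\ -Ax-s)$, and $h_2^Tu^j=c^Tx_2^j\ge-Rr_j$. So (13) holds there too.

Thus both residuals of $\bar z^k$ have norm at most $4R/k$, and $\|x_1^k\|,\|y_2^k\|\le8R$. By (2),
$$
g(\bar z^k)\ge-64R^2/k. \tag{14}
$$

In copy 0, write $r=r_k$. Adding the two inequalities in (5) gives
$$
-g(z_0^k)\le R(2+\|p\|+\|d\|)\le R(2+\sqrt2\,r).
$$
On the other hand, (10) gives
$$
g(z_0^k)\le\sqrt2\,r-kr^2/2\le1/k. \tag{15}
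$$
Combining the lower bound on $g(z_0^k)$ with the first inequality of (15), we get $r^2\le4R/k+4\sqrt2Rr/k$. Hence $r\le2\sqrt{R/k}+6R/k$.

Both endpoints of the segment therefore satisfy the residual bounds in (12). By convexity, so does $\hat z^k$. By (14) and (15), the range of $g$ on the segment meets $[-64R^2/k,\ 1/k]$. This proves (12).

Finally, $k\ge16R/\epsilon^2$ makes the residual bound at most $\epsilon/2+3\epsilon^2/8<\epsilon$, and $k\ge64R^2/\epsilon$ makes $|g|\le\epsilon$. $\square$

**The embedding.** Suppose $\|b\|=\|c\|=1$, and take $\eta=k^{-1/3}$. Theorem 1 shows that the first $k$ iterations supply a point satisfying (3) with error $O(k^{-1/3})$ and with $(\tau,\kappa)$ equal to $(1,0)$ or $(0,1)$. In the second case, we scale the certificate to have objective $-1$ and set the other variables to zero. The implied constant is absolute. By comparison, the normalization in [1] leaves open the possibility that $\tau+\kappa\to0$.

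**Limiting behavior.** The iterates are informative even when (3) has no solution with $\tau+\kappa>0$.

**Corollary 1.**

*(a) The primal problem is infeasible if and only if, for every $\eta\in(0,1]$, some $z_1^k$ satisfies* (I)*. The same holds for the dual problem, with $z_2^k$ and* (U)*.*

*(b) If both problems are feasible, then $\hat z^k$ has residuals $O(k^{-1/2})$ and gap $O(1/k)$, and*
$$
d^\star\le\liminf_k c^T\hat x^k\le\limsup_k c^T\hat x^k\le p^\star.
$$

*Proof.* (a) If the primal is feasible, (4) excludes (I) for small $\eta$. Conversely, suppose that for some $\eta$ no $z_1^k$ satisfies (I). Then (13) holds in copy 1 for all $k$. So $(x_1^k,s_1^k)$ is bounded, and its limit points are feasible. The dual case is the same.

(b) By (4), no candidate satisfies (U) or (I) when $\eta$ is small enough. Hence (12) holds for all $k$. Applying (2) to $(\hat x^k,\hat s^k)$ and any fixed dual feasible point gives $\liminf c^T\hat x^k\ge d^\star$. Similarly, $\limsup(-b^T\hat y^k)\le p^\star$. The gap tends to zero, which completes the proof. $\square$

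**Solvable problems.** The known accelerated rate [7, 8, 11] is retained. If $(x^\star,s^\star,y^\star)$ solves (1), then $w^\star=(x^\star,y^\star-s^\star)$ has $\delta(w^\star)=0$ in copy 0. Then (8) and (11) give $\|\delta^k\|\le\|w^\star\|/k$. By (10), $u^k$ is bounded, so by the identity in (2), $z_0^k$ has residuals and gap $O(1/k)$.

## 4 Scaling Problem Data

### 4.1 General Data

For arbitrary data, let $L\ge\max\{1,\|A\|\}$, $\sigma_b=1+\|b\|$ and $\sigma_c=1+\|c\|$. Run the algorithm on $(A/L,\ b/\sigma_b,\ c/\sigma_c)$. Map each candidate back by
$$
(x,s,y)\mapsto(\sigma_bx/L,\ \sigma_bs,\ \sigma_cy/L),
$$
and test it on the original data.

This map multiplies $p$, $d$ and $g$ by $\sigma_b$, $\sigma_c$ and $\sigma_b\sigma_c/L$, respectively. The original tests (U) and (I) are the scaled tests with tolerance $\eta/L$. By (12), the original criteria are met within
$$
\left\lceil\frac{16L}{\epsilon^2\eta}+\frac{64L(1+\|b\|)(1+\|c\|)}{\epsilon\eta^2}\right\rceil
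$$
iterations.

### 4.2 Recovering Complementary Slackness

The point $\hat z^k$ need not be complementary. A complementary candidate that passes can be found by trying many relative scalings of $b$ and $c$. For normalized data, set
$$
J=\left\lfloor\frac8\epsilon\log(1+3R)\right\rfloor+1,\qquad H=20^J,\qquad \ell=\frac{100RH^2}{\epsilon^2},\qquad
k_0=\left\lceil\Bigl(\frac\ell2+1\Bigr)\log\frac{20\ell H^2}{\epsilon}\right\rceil.
$$
For each $j=0,\dots,J$, let $\theta_j=20^j$ and $h=(c/\theta_j,\ \theta_jb)$. Starting from zero, take $k_0$ steps of
$$
w\leftarrow\frac{\ell}{\ell+2}\bigl(w-2\delta(w)\bigr). \tag{16}
$$
Then rescale the resulting candidate $(x,s,y)$ to $(x/\theta_j,\ s/\theta_j,\ \theta_jy)$.

**Theorem 2.** *For every normalized cone program, at least one of these $J+1$ complementary candidates passes. For $\eta\le1/2$, the total number of projections and linear solves is $(1/\eta)^{O(1/\epsilon)}$.*

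*Proof.* The count follows from $\log\bigl((J+1)(k_0+1)\bigr)=O(\epsilon^{-1}\log R)$.

*Reduction to fixed points.* The map (16) is a contraction with factor $\ell/(\ell+2)$. Its fixed point satisfies $w=-\ell\delta(w)$. Since $\|h\|\le\sqrt2H$, the fixed point has norm at most $\ell\|\delta(0)\|\le2\ell H$. After $k_0$ steps the iterate is within $\epsilon/(10H)$ of it.

Both $u$ and $v$ are nonexpansive functions of $w$. So each of the computed vectors $x,s,y$ is within $\epsilon/10$ of its counterpart in the rescaled fixed-point candidate $z_j=(x_j,s_j,y_j)$.

It suffices to show that some $z_j$ has one of the following properties:

1. $\|p\|,\|d\|\le\epsilon/2$ and $|g|\le(\epsilon/2)(1+|c^Tx|+|b^Ty|)$;
2. $-c^Tx\ge R(1+\|Ax+s\|)$;
3. $-b^Ty\ge R(1+\|A^Ty\|)$.

Indeed, the perturbation changes each objective by at most $\epsilon/10$, and each of $Ax+s$ and $A^Ty$ by at most $\epsilon/5$. The computed candidate then satisfies (O), (U) or (I), respectively. Assume, for a contradiction, that no $z_j$ has any of the three properties.

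*Each gap is negative.* Let $\gamma_j=\ell\|\delta\|^2$ at the $j$th fixed point. From $\|u\|\le\|w\|$ and (6),
$$
\theta_j\|x_j\|,\ \frac{\|y_j\|}{\theta_j}\le\sqrt{\ell\gamma_j},\qquad\quad
\theta_j\|p_j\|,\ \frac{\|d_j\|}{\theta_j}\le\sqrt{2\gamma_j/\ell}. \tag{17}
$$
The gap $g_j$ of $z_j$ equals $h^Tu$, so (7) gives
$$
g_j\le-\gamma_j+H\sqrt{2\gamma_j/\ell}\le-\gamma_j/2+H^2/\ell\le-\gamma_j/2+\epsilon/100. \tag{18}
$$
Put $\sigma=\sqrt{\gamma_j/(50R)}$. By (17), $\|p_j\|,\|d_j\|\le\epsilon\sigma$. Write $P_j=c^Tx_j$ and $D_j=-b^Ty_j$. Failure of properties 2 and 3 gives $-P_j,\ D_j<R(2+\sigma)$. With (18), this yields $25\sigma^2\le4.01+2\sigma$, so $\sigma<1/2$.

Thus property 1 can fail only through its gap condition, and by (18) the gap must be negative. Put $\Gamma_j=D_j-P_j$ and $\mu_j=(P_j+D_j)/2$. We obtain
$$
\Gamma_j>\frac\epsilon2(1+2|\mu_j|),\qquad |\mu_j|<3R,\qquad \gamma_j\le2\Gamma_j+\frac\epsilon{50}\le3\Gamma_j.
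$$

*The midpoints grow too fast.* Apply (2) to $(x_{j+1},s_{j+1},y_j)$ and use (17):
$$
P_{j+1}-D_j\ge-\frac{2\sqrt{2\gamma_j\gamma_{j+1}}}{20}\ge-\frac{\Gamma_j+\Gamma_{j+1}}4.
$$
It follows that
$$
\mu_{j+1}-\mu_j=P_{j+1}-D_j+\frac{\Gamma_j+\Gamma_{j+1}}2\ge\frac{\Gamma_j+\Gamma_{j+1}}4\ge\frac\epsilon4\bigl(1+|\mu_j|+|\mu_{j+1}|\bigr).
$$
So the integral of $1/(1+|t|)$ over $[\mu_j,\mu_{j+1}]$ is at least $\epsilon/4$. Summing over $j<J$ gives $J\epsilon/4\le2\log(1+3R)$, contrary to the choice of $J$. $\square$

## 5 Lower Bounds

In this section we show that Theorem 1 is optimal up to a constant factor, and Theorem 2 up to a constant factor in the exponent.

### 5.1 Model and Statements

A *method* knows $A,b,c,\epsilon,\eta$ and may use randomness and unlimited computation. It learns about $\mathcal K$ only by evaluating $\Pi_{\mathcal K}$, or equivalently $\Pi_{\mathcal K^*}$. All linear algebra is free. The model includes direct and indirect SCS, with or without relaxation, restarts or extrapolation.

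A method *needs $N$ projections* on an instance if, with probability at least $9/10$, it does not return a passing candidate using fewer than $N$ projections.

**Theorem 3.** *Let $\epsilon,\eta\le1/100$. For every method there is an instance with $\|A\|\le1$ and $\|b\|=\|c\|=1$ on which it needs*
$$
\left\lfloor\frac1{800\,\epsilon\eta\min\{\epsilon,\eta\}}\right\rfloor
$$
*projections. The instance has an exact solution or an exact certificate. For deterministic methods, $\mathcal K$ can be taken polyhedral.*

**Theorem 4.** *Let $\epsilon,\eta\le1/100$, and add the requirement $s^Ty\le\epsilon$ to test* (O)*. For every method there is an instance with $\|A\|\le1$ and $\|b\|=\|c\|=1$, having an exact primal-dual solution, on which it needs*
$$
\left\lfloor(8\eta)^{-1/(30\epsilon)}\right\rfloor
$$
*projections.*

SCS uses one projection per iteration, and all its candidates are complementary [1, Sect. 3.4]. Theorem 4 therefore bounds its iteration count under its own criteria.

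Both proofs use a cone containing a ray that is hard to find. The following lemma is proved in the appendix.

**Lemma 3.** *Let $N\ge1$ be an integer, $0<\rho\le N$, and $q=1281N^5$. Consider any randomized procedure that makes fewer than $N$ projections onto an unknown closed convex cone in $\mathbb R\times\mathbb R^q\times\mathbb R^q$ and then returns $(t,\xi)\in\mathbb R\times\mathbb R^q$. There is such a cone $G$ with the following properties.*

*(a) $G$ contains a point $(1,\xi^\star,\xi^\star)$ with $\|\xi^\star\|=\rho$.*

*(b) With probability at least $9/10$, $\ t\le(4N/\rho)\operatorname{dist}\bigl((t,\xi,\xi),G\bigr)$.*

*If the procedure is deterministic, $G$ can be taken to be a subspace.*

Each instance below has variables $t$ and $\xi$ and contains the *hidden constraint*
$$
s_G=\tfrac12(t,\xi,\xi)\in G. \tag{19}
$$
These rows have $A_Gx=-\frac12(t,\xi,\xi)$ and $b_G=0$. The data and the other cones do not depend on $G$.

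Truncate the given method after $N-1$ projections, and choose $G$ by Lemma 3. The vector $A_Gx+s_G$ is a block of both $p$ and $Ax+s$. So, with probability at least $9/10$, any candidate returned satisfies
$$
t\le\frac{8N}{\rho}\min\{\|p\|,\ \|Ax+s\|\}. \tag{20}
$$
In each case we show that no candidate satisfying (20) passes. Note that (O) now gives $\|p\|,\|d\|\le2\epsilon$.

### 5.2 A Bounded Problem

**Problem instance.** Take $\rho=1/(8\epsilon)$ and $N=\lfloor1/(800\epsilon^2\eta)\rfloor\ge\rho$. Minimize $-t$ subject to (19) and
$$
2\eta t+s_0=1,\qquad s_0\ge0.
$$
The data have the required norms. A primal-dual solution is given by $(t,\xi)=(1,\xi^\star)/(2\eta)$, $y_0=1/(2\eta)$ and $y_G=0$.

**Result.** Test (I) fails because $b^Ty=y_0\ge0$. Test (U) fails because $\|Ax+s\|\ge2\eta t$ when $t>0$.

Suppose (O) holds. Since $y_G\in G^*$,
$$
2\eta y_0-1\ge d^T(1,\xi^\star)\ge-2\epsilon(1+\rho)\ge-1/2.
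$$
So $y_0\ge1/(4\eta)$. The gap test reads $|y_0-t|\le\epsilon(1+|t|+y_0)$, and it forces $t\ge2y_0/3\ge1/(6\eta)$. But (20) gives $t\le128N\epsilon^2\le0.16/\eta$, a contradiction.

### 5.3 An Unbounded Problem

**Problem instance.** Take $\rho=1/(16\epsilon\eta)$ and $N=\lfloor1/(800\epsilon\eta^2)\rfloor\ge\rho$. With an extra scalar variable $\omega$, minimize $-t$ subject to (19) and
$$
-t/2+s_0=-4\epsilon,\quad s_0\ge0,\qquad\quad \omega=b_1:=\sqrt{1-16\epsilon^2}.
$$
The last row has the zero cone and makes $\|b\|=1$. We also have $\|A\|=\|c\|=1$. The direction $(1,\xi^\star,0)$ is an exact certificate of unboundedness.

**Result.** The point $(8\epsilon,8\epsilon\xi^\star,b_1)$ is feasible and has norm at most $2+R/2<R$. By (4), test (I) fails.

If (U) holds, then $t>0$ and $\|Ax+s\|\le\eta t$. Now (20) gives $1\le128N\epsilon\eta^2$, which is false.

If (O) holds, the residual tests give $t\ge4\epsilon$ and $|y_1|\le2\epsilon$, where $y_1$ is the multiplier of the last row. Put $a=t+4\epsilon y_0\ge4\epsilon$. Then $-g\ge a-2\epsilon$, while the gap tolerance is at most $\epsilon(1+a+2\epsilon)$. So $(1-\epsilon)a\le3\epsilon+2\epsilon^2$, which is also false.

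Sects. 5.2 and 5.3 together prove Theorem 3. $\square$

### 5.4 A Power Cone Problem

The last instance maximizes $t^\alpha$ up to a cap, with $\alpha$ of order $\epsilon$. Below the cap, complementary slackness forces a relative gap of order $\alpha$. Approaching the cap requires an exponentially large $t$.

**Problem instance.** Define $\alpha$ by $2^\alpha=1+20\epsilon$, so that $0<\alpha\le30\epsilon<1$. Let
$$
K^\alpha=\{(T,S,Z): T,S\ge0,\ T^\alpha S^{1-\alpha}\ge|Z|\}.
$$
Take $\rho=1$ and $N=\lfloor(8\eta)^{-1/(30\epsilon)}\rfloor$. With an extra scalar variable $\zeta$, minimize $-\zeta$ subject to (19) and
$$
s_P=\tfrac45(t,1,\zeta)\in K^\alpha,\qquad\quad 2\eta\zeta+s_0=\tfrac35,\quad s_0\ge0.
$$
Here $\|b\|=\|c\|=1$, and the columns of $A$ are orthogonal with norms at most one. A primal-dual solution is given by $\zeta=3/(10\eta)$, $t=\zeta^{1/\alpha}$, $\xi=t\xi^\star$ and $y_0=1/(2\eta)$, with the other multipliers zero.

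**Result.** Test (I) fails because $b\in\mathcal K$. Test (U) fails because $\|Ax+s\|\ge2\eta\zeta$ when $\zeta>0$.

Suppose (O) holds and $s^Ty\le\epsilon$. Write $s_P=\frac45(T,S,Z)$ and $y_P=\frac54(U,V,-W)$. The residual tests give
$$
|T-t|,\ |S-1|,\ |Z-\zeta|\le2.5\epsilon,\qquad |W+2\eta y_0-1|\le2\epsilon,\qquad U\le3\epsilon.
$$
The last bound follows from $d^T(1,\xi^\star,0)\le-U$. Each cone contributes a nonnegative amount to $s^Ty$, so
$$
s_0y_0\le\epsilon,\qquad\quad UT+VS-WZ\le\epsilon. \tag{21}
$$

We claim that $s_0<0.3$. Suppose not. Then $0.6y_0\le2\epsilon$, and hence $1-3\epsilon\le W\le1+2\epsilon$. The points $(1,1,1)$ and $(2T,S,2^\alpha Z)$ lie in $K^\alpha$. Pairing them with $y_P$ gives
$$
V\ge W-U\ge1-6\epsilon,\qquad\quad 2UT+VS-2^\alpha WZ\ge0.
$$
Subtracting the last inequality from twice the second inequality in (21), we get
$$
VS\le(1-20\epsilon)WZ+2\epsilon.
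$$
Here $VS\ge1-8.5\epsilon$ and $0<(1-20\epsilon)W\le1-18\epsilon$. Therefore $Z\ge1$, and
$$
V\le\frac{1-16\epsilon}{1-2.5\epsilon}\,Z\le(1-13\epsilon)Z.
$$
It follows that $0\le b^Ty=V+0.6y_0\le(1-11\epsilon)Z$. Since $|\zeta-Z|\le2.5\epsilon Z$, we have $-g\ge8.5\epsilon Z$, while the gap tolerance is less than $4\epsilon Z$. This contradicts (O) and proves the claim.

From $s_0<0.3$ and the primal residual test, $\zeta>0.14/\eta$. Hence
$$
T^\alpha\ge\frac{Z}{S^{1-\alpha}}\ge\frac{0.14/\eta-0.025}{1.025}\ge\frac1{8\eta},
$$
and so $T\ge N$. But (20) gives $T\le16N\epsilon+2.5\epsilon<N$. This contradiction proves Theorem 4. $\square$

### 5.5 Standard Cones

For deterministic methods, the hidden information can be moved from the cone into the matrix. In this case $G$ is a subspace. Replace the rows $A_G$ by two blocks: $(I-\Pi_G)A_G$ with the zero cone, and $\Pi_GA_G$ with the free cone. The matrix $A^TA$ is unchanged, and a product with the new $A$ or $A^T$ costs one evaluation of $\Pi_G$.

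A candidate for the new problem has slack $(0,s')$ and multiplier $(y',0)$ in these blocks. Setting $s_G=\Pi_Gs'$ and $y_G=(I-\Pi_G)y'$ gives a candidate for the old problem. It has the same $x$, $A^Ty$, objectives and $s^Ty$, and the norms of $p$ and $Ax+s$ do not increase.

Both lower bounds therefore also count products with $A$ and $A^T$, for deterministic methods that know $b$, $c$, $\mathcal K$ and $A^TA$. The cone is then a product of zero, free and nonnegative cones, together with one three-dimensional power cone in Theorem 4.

## 6 Conclusions

Three anchored splitting iterations and a scalar interpolation meet the SCS termination criteria on every cone program. The cost is $O(\epsilon^{-2}\eta^{-1}+\epsilon^{-1}\eta^{-2})$ projections, which is optimal. Requiring complementary slackness raises the optimal cost to $(1/\eta)^{\Theta(1/\epsilon)}$, and SCS is subject to this lower bound even on solvable problems.

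These are worst-case results in exact arithmetic. The hard instances have dimension polynomial in the corresponding lower bound, so they do not rule out better bounds in fixed dimension. We make no claim about performance on typical problems.

## Appendix: The Hidden Cone

Here we prove Lemma 3. For orthonormal $e_1,\dots,e_N\in\mathbb R^q$, put $\beta=\rho/\sqrt N$ and $\xi^\star=\beta\sum_je_j$. Let $G_i$ be the closed convex cone of points $(t,a,a')$ with
$$
\|a\|,\|a'\|\le\rho t,\qquad e_1^Ta'\ge\beta t,\qquad e_j^Ta'\ge e_{j-1}^Ta-\frac{\beta t}{4N}\quad(2\le j\le i). \tag{22}
$$
Set $G=G_N$. Then $G\subseteq G_i$ for each $i$, and property (a) holds.

**A modified run.** Choose the frame $(e_j)$ uniformly at random, and fix the procedure's random seed. We may assume that the procedure makes exactly $N-1$ queries and returns an output, whatever answers it receives.

Consider the run in which query $i$ is answered by projecting onto $G_i$. Let $f_i,f_i'$ be the two vector blocks of that query, and put $f_N=f_N'=\xi$. Then $f_i$ and $f_i'$ depend only on $e_1,\dots,e_{i-1}$. Define the nested subspaces
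$$
E_j=\operatorname{span}\{e_1,\dots,e_{j-1},\ f_1,f_1',\dots,f_j,f_j'\}.
$$
Given $e_1,\dots,e_{j-1}$, the subspace $E_j$ is fixed, and $e_j$ is uniform on the unit sphere of their orthogonal complement. Hence $\mathbb E\|\Pi_{E_j}e_j\|^2\le2N/(q-N)$.

Let $\nu=1/(8N^{3/2})$. By Markov's inequality and a union bound, the event
$$
|e_j^Tf|\le\nu\|f\|\qquad\text{for all } f\in E_j\text{ and all } j\le N \tag{23}
$$
fails with probability at most $128N^5/(q-N)\le1/10$. Assume from now on that it holds.

**The modified run is the true run.** Let $(t,a,a')$ be the answer to query $i$. Projecting $a$ onto $E_i$ and $a'$ onto $E_{i+1}$ preserves (22) and does not increase the distance to the query. By uniqueness of the projection, $a\in E_i$ and $a'\in E_{i+1}$.

For $j>i$, (23) now gives
$$
e_j^Ta'-e_{j-1}^Ta\ge-2\nu\rho t=-\frac{\beta t}{4N}.
$$
So the answer lies in $G$. Since $G\subseteq G_i$, it is also the projection onto $G$. By induction, the two runs coincide.

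**The output.** Let $(\bar t,a,a')$ be the point of $G$ nearest to $(t,\xi,\xi)$, where $(t,\xi)$ is now the output, and let $\Delta$ be the distance between them. Adding the $N$ linear inequalities in (22) gives
$$
\tfrac34\beta\bar t\le\sum_{j\le N}e_j^Ta'-\sum_{j<N}e_j^Ta\le e_N^T\xi+\sqrt{2N}\,\Delta.
$$
By (23),
$$
e_N^T\xi\le\nu\|\xi\|\le\nu(\rho\bar t+\Delta)\le(\beta\bar t+\Delta)/8.
$$
Therefore $\bar t\le3N\Delta/\rho$. Since $\rho\le N$, we conclude that $t\le\bar t+\Delta\le4N\Delta/\rho$.

For each seed, this holds with probability at least $9/10$ over the frame. By averaging, some fixed frame satisfies (b).

**Deterministic procedures.** Replace (22) by the equations $e_1^Ta'=\beta t$ and $e_j^Ta'=e_{j-1}^Ta$ for $2\le j\le i$, with no norm constraints. Choose each unit vector $e_j$ orthogonal to $E_j$, which is possible because $\dim E_j<3N$. The inner products in (23) then vanish. The same argument applies, and $G$ is a subspace. $\square$
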